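\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb, amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bftau}{\boldsymbol{\tau}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Surface Contacts under Exact Coulomb Friction:\\
The Contact Wrench Cone Has a Closed Form\\
Only for Circular Support Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A foot can stay in place only if the wrench it receives from the ground lies in
its contact wrench cone. Caron, Pham and Nakamura found a closed form of this
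cone for rectangular feet, with friction cones replaced by pyramids. We
determine for which shapes a closed form exists without that approximation.
Consider a flat rigid contact with uniform Coulomb friction, whose support area
is any compact convex set with non-empty interior. We prove that four properties
are equivalent: (i) the area is a disc, (ii) the admissible yaw torques can be
computed by arithmetic operations, radicals and finitely many case distinctions,
(iii) the cone is the solution set of finitely many polynomial inequalities in
the wrench, and (iv) it is the solution set of a linear matrix inequality in the
wrench. For a disc, the yaw condition is a single quartic inequality. For every
other semialgebraic shape, including all rectangles, polygons and non-circular
ellipses, the yaw bound is an algebraic function with non-solvable Galois group
on an open set of loads.
\end{abstract}

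\section{Introduction}

A foot on the ground can fail in three ways: it can tip over, slide, or spin
about the vertical. The first failure is governed by the Zero-Moment Point (ZMP)
\cite{vuko} and the second by the friction cone of the resultant force. Both
conditions are easy to write for any foot shape. Spinning is harder, because the
available yaw torque depends on the shape and on the five other components of
the contact wrench.

The three conditions together define the \emph{contact wrench cone}
\cite{balkcom,hirukawa}. Caron, Pham and Nakamura \cite{caron} argued that this
cone should be written in the wrench alone, without individual contact forces.
They did so for a rectangle, with each friction cone replaced by a four-sided
pyramid aligned with the foot, and obtained explicit bounds on the yaw torque.
Their result leaves open what the formula is under the Coulomb law itself, and
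for other shapes.

Existing methods work around this question. Friction is linearized
\cite{caron2017}, or contact forces are kept as unknowns of a second-order cone
program \cite{boyd,bretl}. Exact results are known in special situations. Li
\emph{et al.}\ \cite{li} characterize the yaw limits of a supporting segment and
deduce a sufficient condition for polygons. Or and Rimon \cite{or} describe a
class of three-contact static equilibria. When the pressure is prescribed, the
friction wrenches are bounded by the limit surface \cite{goyal}. For point
contacts they form a Minkowski sum of discs, and the algebraic boundaries of such
sums are studied in \cite{discotopes}. On the negative side, the closest result
that we know is Bajaj's proof that the Fermat--Weber problem is in general not
solvable by radicals \cite{bajaj}. It rests on a particular instance, whereas we
have to decide the question for each shape.

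In this paper, we answer the question for all flat convex support areas with
non-empty interior and uniform friction: \emph{a closed form exists for the disc
and for no other shape}. This holds both for explicit yaw bounds written with
radicals and for finite lists of polynomial inequalities. The formula for the
disc is elementary, and our main contribution is the converse. It assumes neither
smoothness nor general position, so it covers symmetric shapes such as squares,
half-discs and stadiums. The idea is to describe extreme wrenches by conics that
enclose the support area and have a focus at the center of rotation, and then to
follow these conics until they degenerate.

Section \ref{sec:background} defines the cone and the two kinds of closed form.
Section \ref{sec:surface} develops the geometry of enclosing conics. We compute
the cone of a disc in Section \ref{sec:disc} and establish the classification in
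Section \ref{sec:other}, leaving the Galois computations to the appendix. Section
\ref{sec:rect} returns to rectangular feet, and Section \ref{sec:conclusion}
concludes.

\section{Background}
\label{sec:background}

\subsection{Contact Wrench Cone}

Let $\mu>0$ be the friction coefficient and $\calS\subset\RR^2$ the support area.
The \emph{contact wrench cone} is the set of wrenches
$\bfW=(f^x,f^y,f^z,\tau^x,\tau^y,\tau^z)$ produced by finitely many forces that
are applied at points of $\calS$ and satisfy
$\sqrt{(f_i^x)^2+(f_i^y)^2}\le\mu f_i^z$. As in \cite{caron}, this is the cone
relevant to weak stability \cite{pang}. It depends only on the convex hull of the
contact set. Throughout, $\calS$ is compact and convex with non-empty interior.

For $f^z>0$, put
\[
 c=\frac{(-\tau^y,\tau^x)}{f^z},\qquad
 g=\frac{(f^y,-f^x)}{\mu f^z},\qquad
 t=\frac{\tau^z}{\mu f^z}.
\]
Here $c$ is the ZMP, and $g$ is the normalized tangential force turned by a right
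angle. A single force applied at $x$ has coordinates
$[x,y]:=(x,y,\ip{x}{y})$ with $|y|\le1$. The cone is therefore described by the
convex body
\[
 \calK=\operatorname{conv}\{[x,y] : x\in\calS,\ |y|\le1\}\subset\RR^5 .
\]
Let $T(c,g)=\max\{t:(c,g,t)\in\calK\}$. The yaw bounds are
\[
 \tau_{\max}=\mu f^z\,T(c,g),\qquad \tau_{\min}=-\mu f^z\,T(c,-g).
\]
A similarity of $\calS$ changes $\calK$ by an affine map, and changes $T$ only by
an affine substitution, a factor and a linear term. We may thus choose
coordinates $x=(\xi,\eta)$ in the contact plane freely, up to similarity.

\subsection{Closed Forms}

\begin{definition}[Explicit formula]
An explicit formula for the cone is a finite program without loops that takes
$(f^x,f^y,f^z,\tau^x,\tau^y)$ with $f^z>0$, decides whether some yaw torque is
admissible, and if so returns $\tau_{\min}$ and $\tau_{\max}$. It may use
arbitrary constants, the four arithmetic operations, principal $n$-th roots of
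complex numbers, real and imaginary parts, and sign tests.
\end{definition}

\begin{definition}[Implicit formula]
An implicit formula for the cone is a finite list of polynomials $h_j$ such that
a wrench with $f^z>0$ lies in the cone if and only if $h_j(\bfW)\ge0$ for all $j$.
\end{definition}

Sign tests give access to absolute values, minima and maxima. The result of
\cite{caron} for pyramids is a formula of both kinds.

If either kind of formula exists, then $\calS$ is semialgebraic, by the
Tarski--Seidenberg theorem \cite{bcr}. In that case $\partial\calS$ consists of
finitely many points, \emph{edges} (maximal segments) and \emph{arcs}. By an arc
we mean an open analytic arc of positive curvature. It lies on an irreducible
algebraic curve of degree at least two, and its points are called \emph{regular}.
A \emph{corner} is a point with several supporting lines. Such a line is
\emph{strict} if it meets the tangent cone of $\calS$ at the corner only in its
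apex.

\section{Surface Contact and Enclosing Conics}
\label{sec:surface}

In this section $\calS$ is semialgebraic. An \emph{enclosing conic} is a pair
$(z,\ell)$, with $z\in\RR^2$ and $\ell$ an affine function, such that
\[
 |x-z|\le\ell(x)\quad\text{for all }x\in\calS .
\]
The region defined by this inequality is convex and bounded by a conic with focus
$z$. The points of $\calS$ where equality holds are the \emph{contacts}. The
\emph{direction} of a contact $x\ne z$ is $y=(x-z)/|x-z|$. Physically, the foot
is about to turn around $z$ and the contacts carry all the load.

\begin{proposition}
\label{prop:support}
(a) If $(z,\ell)$ is an enclosing conic, then $t\le\ell(c)+\ip{z}{g}$ on $\calK$.
If $z$ is not a contact, equality holds exactly on the convex hull of the points
$[x,y]$, where $x$ is a contact and $y$ its direction.

(b) Let $(c,g,t)=\sum\lambda_i[x_i,y_i]$ be a convex combination with
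$\lambda_i>0$, $x_i\in\calS$ and $|y_i|=1$. Suppose that it lies on
$\partial\calK$, with $c\in\operatorname{int}\calS$ and $|g|<1$. Then there is a
point $z$ such that $x_i-z=\rho_iy_i$, where the $\rho_i$ are all $\ge0$ or all
$\le0$.
\end{proposition}

\emph{Proof:} (a) follows from $\ip{x-z}{y}\le|x-z|\le\ell(x)$. In (b), a
supporting hyperplane must involve $t$, so it has the form
$\pm(t-\ip{z}{g})\le\ell(c)$. It is tight at each $[x_i,y_i]$. Hence $y_i$
maximizes $\pm\ip{x_i-z}{y}$ over the unit disc. $\Box$

\medskip
We next construct conics with two contacts. For $i=1,2$, let $x_i$ be a regular
point with its tangent $L_i$, or a corner with a strict supporting line $L_i$.
Assume that $x_1\ne x_2$ and that the two lines meet at a point $p$. Put
$a_i=|x_i-p|$, and let $y_i$ be the unit vector $(x_i-p)/a_i$ rotated by an angle
$\alpha_i$.

\begin{proposition}
\label{prop:two}
If $\alpha_1,\alpha_2$ are small and
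\begin{equation}
 \label{snell}
 a_1\sin\alpha_1+a_2\sin\alpha_2=0,
\end{equation}
there is an enclosing conic whose only contacts are $x_1,x_2$, with directions
$y_1,y_2$, and such that $\nabla\ell-y_i$ is normal to $L_i$. The required
smallness is locally uniform in $(x_i,L_i)$.
\end{proposition}

\emph{Proof:} let $z$ be the intersection of the lines $x_i+\RR y_i$. We have
$(p-z)\wedge y_i=-a_i\sin\alpha_i$, so \eqref{snell} reads
\begin{equation}
 \label{bisector}
 (p-z)\wedge(y_1+y_2)=0 .
\end{equation}
Define $b$ by requiring $b-y_i$ to be normal to $L_i$ for $i=1,2$. The two affine
functions $|x_i-z|+\ip{b}{x-x_i}$ take the values $\ip{y_i}{p-z}$ at $p$. These
values agree by \eqref{bisector}, so the two functions are the same function
$\ell$.

The concave function $\ell(x)-|x-z|$ vanishes at $x_i$, with gradient normal to
$L_i$. For $\alpha_1=\alpha_2=0$ it is positive in the open wedge bounded by
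$L_1$ and $L_2$, which contains $\calS\setminus\{x_1,x_2\}$. Along
$\partial\calS$, it then has a positive second derivative at $x_i$ if $x_i$ is
regular, and positive one-sided derivatives if $x_i$ is a corner. These strict
inequalities persist under perturbation. $\Box$

\medskip
A \emph{three-contact family} is a family of enclosing conics $(z,\ell_z)$, where
$z$ ranges over a connected open set, with three non-collinear contacts
$x_i(z)\ne z$. We require $\ell_z$ and $x_i(z)$ to be analytic and semialgebraic
in $z$.

\begin{proposition}
\label{prop:three}
(a) For a three-contact family and $c$ inside the triangle of contacts, put
\begin{equation}
 \label{legendre}
 g=-\nabla_z\ell_z(c),\qquad t=\ell_z(c)+\ip{z}{g}.
\end{equation}
Then $t=T(c,g)$, and $(z,c)\mapsto(c,g)$ is a local diffeomorphism.

(b) Any two corners $x_1,x_2$ are constant contacts of a three-contact family of
non-degenerate conics. The third contact is either constant or moves along an arc.
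\end{proposition}

\emph{Proof:} (a) Write $c=\sum\lambda_ix_i(z)$. Then
$\ell_{z'}(c)\ge\sum\lambda_i|x_i(z)-z'|$, with equality at $z'=z$. Comparing
gradients gives $g=\sum\lambda_iy_i$, so $t=T(c,g)$ by Proposition
\ref{prop:support}. The Hessian of the right-hand side is positive definite,
since the contacts are not collinear. The same is therefore true of the Hessian
of $\ell_z(c)$.

(b) Take $x_1=(0,0)$ and $x_2=(1,0)$. Let $A_i$ be an affine function that is
non-negative on $\calS$ and defines a strict supporting line at $x_i$. On
$\calS$, the ratio $A_1A_2/\eta^2$ tends to infinity as $\eta\to0$. It thus has a
positive minimum $s_*$, attained at a point that we may assume to have $\eta>0$.
For $0<s\le s_*$, the region $\{A_1A_2\ge s\eta^2,\ A_i\ge0\}$ contains $\calS$
and is bounded by a non-degenerate conic. Choose a focus $z_s$ in this region,
continuously for $s$ near $s_*$.

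The conics through $x_1,x_2$ with focus $z$ are given by
\begin{equation}
 \label{ellz}
 \ell(x)=(1-\xi)\,r_1+\xi\,r_2+m\eta,\qquad r_i=|x_i-z|,\quad m\in\RR .
\end{equation}
Let $m_s$ correspond to $z_s$. Because the supporting lines are strict,
$\ell(x)\ge|x-z|$ holds on a fixed neighborhood of $x_1,x_2$ in $\calS$ for all
$(z,m)$ near $(z_{s_*},m_{s_*})$. Fix $s$ slightly below $s_*$. Its conic has no
third contact, so all $(z,m)$ near $(z_s,m_s)$ give enclosing conics. For each
such $z$, decrease $m$ to the least value $m(z)$ that keeps the conic enclosing.
This value is close to $m_{s_*}$, since the conic for $s_*$ has a contact with
$\eta>0$. The decrease is thus stopped by a third contact with $\eta>0$. That
contact is an extreme point of $\calS$, as the conic is strictly convex. We
conclude by choosing it semialgebraically and shrinking the set of foci. $\Box$

\section{Wrench Cone for Circular Surfaces}
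\label{sec:disc}

\begin{proposition}
\label{prop:disc}
Let $\calS$ be the disc of radius $\rho$ centered at the origin. A wrench
$(\bff,\bftau)$ with $f^z>0$ lies in the contact wrench cone if and only if
\begin{align}
 (f^x)^2+(f^y)^2&\le(\mu f^z)^2, \label{D1}\\
 (\tau^x)^2+(\tau^y)^2&\le(\rho f^z)^2, \label{D2}\\
 (\bff\cdot\bftau)^2&\le\big[(\mu f^z)^2-(f^x)^2-(f^y)^2\big]
 \big[(\rho f^z)^2-(\tau^x)^2-(\tau^y)^2\big]. \label{D3}
\end{align}
Equivalently,
\begin{equation}
 \label{lmi}
 \begin{pmatrix}
 f^z&0&-\tau^y/\rho&f^y/\mu\\
 0&f^z&\tau^x/\rho&-f^x/\mu\\
 -\tau^y/\rho&\tau^x/\rho&f^z&\tau^z/(\mu\rho)\\
 f^y/\mu&-f^x/\mu&\tau^z/(\mu\rho)&f^z
 \end{pmatrix}\succeq0 .
\end{equation}
\end{proposition}

As a statement about $\calK$, this is an instance of the known exactness of
semidefinite relaxation for complex quadratic programs with two constraints
\cite{beck}. We give a direct proof, which also constructs the contact forces.

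\medskip
\emph{Proof:} take $\rho=1$. Inequalities \eqref{D1}--\eqref{D3} say that
$|g|\le1$, $|c|\le1$ and
\[
 |t-\ip{c}{g}|\le AB,\qquad A=\sqrt{1-|c|^2},\quad B=\sqrt{1-|g|^2}.
\]
For a convex combination of points $[x_i,y_i]$ we have
$t-\ip{c}{g}=\sum\lambda_i\ip{x_i-c}{y_i-g}$. The bound follows from the
Cauchy--Schwarz inequality.

Conversely, if $AB=0$ the point $[c,g]$ attains the bound. Otherwise, pick a unit
vector $e$ orthogonal to $c/A-g/B$. Let $s_1<0<s_2$ be the roots of
$s^2+2s\ip{c}{e}/A-1$. Then $x_i=c+As_ie$ and $y_i=g+Bs_ie$ are unit vectors. The
convex weights with $\sum\lambda_is_i=0$ satisfy $\sum\lambda_is_i^2=1$, and so
give $t=\ip{c}{g}+AB$. The lower bound is attained by the symmetry
$(g,t)\mapsto(-g,-t)$. Finally, \eqref{lmi} follows by taking a Schur complement.
$\Box$

\medskip
Inequality \eqref{D1} is Coulomb's law for the resultant, and \eqref{D2} is the
ZMP condition. In \eqref{D3}, the quantity $\bff\cdot\bftau/f^z$ is the yaw torque
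about the ZMP, and it is bounded by the product of a sliding margin and a tipping
margin. The midpoint of the yaw interval, proposed as a control target in
\cite{caron}, is here given by $\bff\cdot\bftau=0$.

\section{Wrench Cone for All Other Surfaces}
\label{sec:other}

\begin{theorem}
\label{thm:main}
Let $\calS\subset\RR^2$ be compact and convex with non-empty interior, and let
$\mu>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\calS$ is a disc;
\item[(ii)] the contact wrench cone has an explicit formula;
\item[(iii)] the contact wrench cone has an implicit formula;
\item[(iv)] the contact wrench cone is defined by a linear matrix inequality in
$\bfW$, without auxiliary variables.
\end{itemize}
\end{theorem}

Proposition \ref{prop:disc} shows that (i) implies (ii) and (iv). Taking
principal minors shows that (iv) implies (iii). Both (ii) and (iii) force $\calS$
to be semialgebraic, so the two propositions below complete the proof.

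\subsection{Implicit Formulae}

\begin{proposition}
\label{prop:implicit}
If $\calS$ is semialgebraic and is not a disc, its cone has no implicit formula.
\end{proposition}

\emph{Proof:} we use a classical obstruction \cite{andradas}: a piece of the
boundary continues analytically into the interior. We shall construct a connected
$4$-manifold $M$ and an analytic map $\Psi:M\to\calK$ of generic rank four, which
sends a non-empty open set into $\partial\calK$ and some point into
$\operatorname{int}\calK$.

This suffices. Suppose that $\calK=\{h_j\ge0\text{ for all }j\}$, with
$h_j\ne0$. Some irreducible factor $P$ of $\prod h_j$ vanishes on the image of an
open subset of $M$, hence on all of $\Psi(M)$. Write $h_j=P^{k_j}\tilde h_j$ with
$\tilde h_j$ prime to $P$. Since $\Psi$ has generic rank four, $\nabla P$ and all
the $\tilde h_j$ are non-zero on the image of a dense open subset of $M$. This
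image contains a boundary point of $\calK$. Near that point some $h_j$ changes
sign, so some $k_j$ is odd. The image also contains an interior point of $\calK$,
and the same $h_j$ changes sign there. This is a contradiction.

\emph{Polygons.} Proposition \ref{prop:three} gives a family with three constant
contacts $x_1,x_2,x_3$. Let $M$ consist of triples $(\lambda,\beta,e)$, where
$\lambda$ is a vector of three positive convex weights, $\beta\in\RR$, $|e|=1$,
and $z:=x_1-\beta e$ differs from $x_2$ and $x_3$. Put $y_1=e$ and
$y_i=(x_i-z)/|x_i-z|$ for $i=2,3$, and let $\Psi=\sum\lambda_i[x_i,y_i]$. When
$\beta>0$ and $z$ belongs to the family, $\Psi$ has rank four and lies on
$\partial\calK$. When $\beta<0$, it lies in the interior by Proposition
\ref{prop:support}(b). Indeed, the lines $x_i+\RR y_i$ have only $z$ in common,
and $\rho_1<0<\rho_2$.

\emph{Other shapes.} We first find data for Proposition \ref{prop:two} with
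$a_1\ne a_2$ and with at least one $x_i$ regular. If $\calS$ has a corner, pair it
with a regular point and turn its supporting line. If $\calS$ has no corner,
suppose that $a_1=a_2$ for all regular pairs. Put a regular point $x_1$ at the
origin, with tangent $\eta=0$. Then every arc is tangent to the level circles of
$|x|^2/\eta$, so it lies on a circle through $x_1$. Since $x_1$ is arbitrary, all
arcs lie on one circle. An edge would be tangent to this circle at both ends, so
there is no edge and $\calS$ is a disc. This was excluded.

Label the points so that $a_1<a_2$. Each pair $(x_i,L_i)$ has one degree of
freedom, which we restrict to a small interval. The other two coordinates on $M$
are $\lambda\in(0,1)$ and $\alpha_1\in\RR$. Put
\[
 \alpha_2=-\arcsin\Big(\frac{a_1}{a_2}\sin\alpha_1\Big),\qquad
 \Psi=\lambda[x_1,y_1]+(1-\lambda)[x_2,y_2].
\]
This map is analytic because $a_1<a_2$. For small $\alpha_1$, Propositions
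\ref{prop:support} and \ref{prop:two} show that $\Psi$ lies inside an exposed
segment of $\calK$. It therefore determines $\lambda$ and the $(x_i,y_i)$. It
also determines $p$, by \eqref{bisector} and the tangent at the regular point.
Thus $\Psi$ is injective for small $\alpha_1$ and has generic rank four. At
$\alpha_1=\pi$ we have $x_1-p=-a_1y_1$ and $x_2-p=a_2y_2$, so $\Psi$ lies in the
interior by Proposition \ref{prop:support}(b). $\Box$

\subsection{Explicit Formulae}

Let $\calS$ be semialgebraic. On the interior of its domain, $T$ is concave,
continuous and semialgebraic. There are thus finitely many connected open sets,
with dense union, on each of which $T$ is analytic and satisfies an irreducible
equation $P(c,g,T)=0$ \cite{bcr}. We call these polynomials $P$ the \emph{yaw
polynomials} of $\calS$.

\begin{proposition}
\label{prop:galois}
If $\calS$ is semialgebraic and is not a disc, one of its yaw polynomials has a
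non-solvable Galois group over $\CC(c,g)$. In particular, its cone has no
explicit formula.
\end{proposition}

Appendix \ref{app} contains the proof. The obstruction is present on an open set
of loads, so it cannot be removed by discarding degenerate wrenches. Nor is it
specific to radicals. The Galois group is unchanged by restriction to a generic
line, and an algebraic function of one variable that is representable by
quadratures has a solvable group \cite{khovanskii}. Exponentials, logarithms and
trigonometric functions therefore do not help.

\section{Application to Rectangular Feet}
\label{sec:rect}

Theorem \ref{thm:main} shows that the linearization in \cite{caron} cannot be
dropped, whatever the aspect ratio of the foot. One can see where it enters. Let
the corners be $x_s=(s_1X,s_2Y)$ with $s\in\{\pm1\}^2$, and put
$\bar c=(c_1/X,c_2/Y)$. The normal loads with ZMP at $c$ are
\[
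 \lambda_s=\tfrac14(1+s_1\bar c_1+s_2\bar c_2+s_1s_2\chi),\qquad
 |\bar c_1+\bar c_2|-1\le\chi\le1-|\bar c_1-\bar c_2| .
\]
For fixed $c$, the maximum of $t-\ip{z}{g}$ over $\calK$ is
$\max_\chi\sum_s\lambda_s|x_s-z|$. By convex duality,
\[
 T(c,g)=\inf_{z\in\RR^2}\Big(\ip{z}{g}+\max_\chi\sum_s\lambda_s|x_s-z|\Big).
\]
With friction pyramids, the Euclidean distance in this expression becomes the
$\ell^1$ distance. Then $\chi$ cancels, and the problem splits into two piecewise
linear problems in one variable. With Coulomb cones, the exact bound is still a
convex minimization in two variables, but its value cannot be written with
radicals.

\section{Conclusion}
\label{sec:conclusion}

Among flat convex support areas with non-empty interior and uniform Coulomb
friction, only the disc has a contact wrench cone given by radicals or by a
finite list of polynomial inequalities in the wrench. A round foot can be handled
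exactly by the three inequalities \eqref{D1}--\eqref{D3}. For any other shape,
including the support polygon of several coplanar feet, an exact description
needs something more, such as auxiliary variables, polynomial root finding, or
disjunctions of polynomial conditions. Our theorem does not restrict these
descriptions, and it does not address non-coplanar contacts.

\appendix

\section{Proof of Proposition \ref{prop:galois}}
\label{app}

Fix a countable algebraically closed field $k\subset\CC$ that is stable under
conjugation and contains all the constants under discussion. Numbers are
\emph{generic} if they are algebraically independent over $k$. Generic real
points are dense. An algebraic function defined over $k$ has a solvable Galois
group if and only if its value at a generic point $\theta$ is \emph{solvable over
$k(\theta)$}, that is, lies in a radical extension of $k(\theta)$.

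An explicit formula would make $T(c,g)$ solvable over $k(c,g)$ at every real
point of its domain. All yaw polynomials would then have solvable groups. We
assume from now on that they do, and derive a contradiction. On complex vectors,
$\ip{\cdot}{\cdot}$ and $|\cdot|^2$ denote the bilinear extensions.

\subsection{Two Lemmas and a Division into Cases}

\begin{lemma}
\label{lem:puiseux}
Let $\theta$ be generic. Let the four coordinates of $(c,g)$ be elements of
$k(\theta)(\eps)$ that are algebraically independent over $k$. If a Puiseux
series $t(\eps)$ solves $P(c,g,t)=0$ and $P$ has a solvable group, then all
coefficients of $t(\eps)$ are solvable over $k(\theta)$.
\end{lemma}

\emph{Proof:} the Puiseux series whose coefficients are solvable over $k(\theta)$
form a field. This field contains $k(c,g)$, and it is closed under $n$-th roots by
the binomial series. Hence $P$ splits in it. $\Box$

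\begin{lemma}
\label{lem:uniform}
Let $m(p)$ be an algebraic function that is not rational, and let $a$ be a
constant. Suppose that the graph of $m$ has no center of symmetry on the line
$p=a$, and that $m'$ has a pole at a place where $p\ne a$ (possibly $p=\infty$).
Then, for generic $K,H$, no critical value $U$ of
\[
 \frac1{p-a}+Kp+H\,m(p)
\]
is solvable over $k(K,H)$.
\end{lemma}

\emph{Proof:} as a function of $(K,H)$, the critical value satisfies
$\partial U/\partial K=p$ and $\partial U/\partial H=m$. The field $k(K,H,U)$ is
closed under differentiation, so it contains the point
$(X,Y)=((p-a)^{-2},m'(p))$. This point lies on the generic line $X=K+HY$ and on
the image $E$ of the graph under $(X,Y)$.

The map from the graph to $E$ is birational. Otherwise a local map of the graph,
different from the identity, would preserve $X$ and $Y$. It would have the form
$(p,m)\mapsto(p,m+C)$ with $C\ne0$, or $(p,m)\mapsto(2a-p,C-m)$, and it would
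preserve the whole irreducible graph. The first form is impossible and the second
is excluded by assumption.

Thus $\deg E$ is the number of poles of a generic combination of $X$ and $Y$.
With multiplicity there are at least four poles above $p=a$, and at least one
elsewhere. So $\deg E\ge5$. By the uniform position theorem \cite{acgh}, the
points where a generic line meets an irreducible complex plane curve have the
full symmetric group as their Galois group. That group is not solvable. $\Box$

\medskip
For an irreducible curve $\Gamma$ other than a line, let $\gamma(\Gamma)\ge1$ be
the degree of the map that sends a point to its tangent direction. We claim that
$\calS$ falls into one of three cases.
\begin{itemize}
\item[(I)] $\calS$ has two corners. Moreover, either it has no arcs, or all its
arcs lie on one curve with $\gamma=1$, or all its arcs lie on one circle that is
not tangent to the line through the two corners.
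\item[(II)] An edge of $\calS$ starts at a corner and continues tangentially, at
its other end, into a circular arc.
\item[(III)] There are curves $\Gamma_0,\Gamma$ carrying arcs of $\calS$ such
that either $\Gamma\ne\Gamma_0$, or $\Gamma=\Gamma_0$ has $\gamma\ge2$ and is not
a circle.
\end{itemize}
Polygons are in case (I). If $\calS$ has arcs and (III) fails, they all lie on one
curve $\Gamma$, which has $\gamma=1$ or is a circle. The outer normals at a corner
span an angle less than $\pi$. A shape with at most one corner therefore has
infinitely many pairs of regular points with parallel tangents. So $\gamma=1$
implies (I).

If $\Gamma$ is a circle, a maximal arc of $\Gamma\cap\partial\calS$ is followed by
an edge, since $\calS$ is not a disc. The line of this edge cannot be tangent to
$\Gamma$ at the far end of the edge, so the far end is a corner. If the near end
is also a corner, the line is not tangent to $\Gamma$ and we are in case (I).
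Otherwise we are in case (II).

\subsection{Case (I): Two Corners}

Take the family of Proposition \ref{prop:three}(b), written as in \eqref{ellz}.
By Proposition \ref{prop:three}(a), some yaw polynomial $P$ vanishes identically
under the substitution \eqref{legendre}. This identity persists under analytic
continuation of $\ell_z$.

\emph{Continuation to a pair of lines.} We claim that $\ell_z$ continues to a
neighborhood of a point $z=(p,0)$, with $p\ne0,1$, where the conic consists of the
line $\eta=0$ and another line $L$. If the third contact $x_3$ is constant, $m(z)$
is a linear combination of the three distances $|x_i-z|$. The claim then holds for
any $p<0$, with $L$ passing through $x_3$.

Suppose instead that $x_3$ moves on $\Gamma$. Consider the pairs $(x,q)$, where
$x$ is a smooth point of $\Gamma$ with $\eta\ne0$, and $q$ is a conic through
$x_1,x_2$ that is tangent to $\Gamma$ at $x$. For each $x$ these conics form a
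pencil, so the pairs form an irreducible surface $\Sigma$. Let $V$ be the
irreducible Zariski closure of our family of triples $(z,\ell_z,x_3(z))$. It maps
to $\Sigma$ by $q=\ell^2-|x-z|^2$. This map is dominant, because a conic has
finitely many foci. Hence $V$ has points whose images tend to $(x^\circ,q^\circ)$,
where $x^\circ$ is a general real point of $\Gamma$ and $q^\circ$ is the union of
$\eta=0$ and the tangent $L$ at $x^\circ$. Let $(p,0)$ be the point where these
two lines cross.

Write $b=\nabla\ell$. The quadratic part $bb^\top-I$ of $q$ has the eigenvalue
$-1$, and up to a factor it converges to an invertible matrix. So along a
subsequence $b$ converges, with $|b|^2\ne1$ in the limit. At the center $o$ of $q$
we have
\[
 o-z=\ell(o)\,b,\qquad q(o)=\ell(o)^2(1-|b|^2).
\]
Since $q(o)\to0$, we obtain $\ell(o)\to0$ and $z\to(p,0)$. Near this limit, the
conditions $q(x_1)=q(x_2)=0$ and the tangency with $\Gamma$ determine $(\ell,x)$
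analytically from $z$. Indeed, the implicit function theorem applies because
$\ell$ is non-zero at $x_1,x_2,x^\circ$ and $x^\circ$ is not a flex. The resulting
analytic surface shares an open set with $V$, so it lies in $V$. This proves the
claim.

In the limit, $\ip{b}{d}=\pm1$ for the unit directions $d$ of the two lines.
Changing the signs of $\ell,g,t$ does not affect the Galois group, so we may
assume $b=(1,m)$. Orient $L$ by $d=(\cos\varphi,\sin\varphi)$ with $\ip{b}{d}=1$.
Then
\[
 m(p):=m(p,0)=\tan(\varphi/2).
\]

\emph{The function $m(p)$ is not rational.} Suppose that $L$ is tangent to a
circle of center $(\xi_3,\eta_3)$ and radius $\rho$, where $\rho=0$ covers a
constant contact. Then
\[
 2m\,(\xi_3-p)=\eta_3(1-m^2)\pm\rho(1+m^2).
\]
Since $|\eta_3|\ne\rho$, this makes $p$ a rational function of degree two in $m$.
If $\gamma(\Gamma)=1$, then $p$ is a non-constant rational function of
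$\tan\varphi=2m/(1-m^2)$, so again it has degree at least two in $m$.

\emph{Expansion.} Substitute
\[
 c=(1-a,\ \eps^2H),\qquad g=(1+\eps^2K,\ \eps),\qquad z=(p,\ \eps w).
\]
On our branch, $r_1=-p-\frac{\eps^2w^2}{2p}+O(\eps^4)$ and
$r_2=1-p+\frac{\eps^2w^2}{2(1-p)}+O(\eps^4)$. Hence
\[
 \ell_z(c)+\ip{z}{g}=1-a+\eps^2\Big[\frac{(p-a)\,w^2}{2p(1-p)}+w+Kp+H\,m(p)
 +O(\eps)\Big],
\]
where the bracket is analytic in $(p,w,\eps)$. At $\eps=0$, its critical value
with respect to $w$ is
\begin{equation}
 \label{edgefun}
 \frac{a(a-1)}{2(p-a)}+\Big(K+\frac12\Big)p+H\,m(p)+\frac{a-1}2 .
\end{equation}
Choose $a,p,H$ generic, and choose $K$ so that $p$ is a critical point of
\eqref{edgefun}. This critical point is non-degenerate, so $(a,H,K)$ is generic.
By the implicit function theorem, the critical point persists for small $\eps$.
It gives a power series root $t(\eps)$ of $P$, whose coefficient of $\eps^2$ is
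the critical value of \eqref{edgefun}. By Lemma \ref{lem:puiseux}, this value is
solvable over $k(a,H,K)$.

On the other hand, the graph of $m$ is not a line. It thus has at most one center
of symmetry, and $m'$ has a pole. Neither lies above the generic value $p=a$.
After adjoining $a$ to the constants and rescaling $K$ and $H$, Lemma
\ref{lem:uniform} gives a contradiction.

\subsection{Case (II): A Corner and a Circle}

Put the corner at the origin. Let $x_2$ be the other end of the edge, and
$l=|x_2|$. Let the circle have center $o$ and radius $\rho$, so that
$|o|^2=l^2+\rho^2$. Define
\[
 \ell_z(x)=|z|+\ip{b}{x},\qquad b=\frac{o-z}{|z|-l}.
\]
Expanding both sides shows that
\[
 \ell_z(x)^2-|x-z|^2=(\ip{b}{x}+l)^2+\rho^2-|x-o|^2 .
\]
Let $p$ lie on the line of the edge, slightly beyond $x_2$. For $z=p$, the region
$|x-z|\le\ell_z(x)$ is the wedge bounded by the two tangents from $p$ to the
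circle. The second tangent touches the arc at a point $x_3$.

For $z$ near $p$, the region has the origin on its boundary, contains the disc,
and touches the disc at two points near $x_2$ and $x_3$. The tangent at the first
of these points has the origin and the disc on the same side. This forces the
point to lie on the closed arc belonging to $\partial\calS$. The region also
contains $\calS$. Indeed, because the origin is a corner, $\calS$ lies in the
convex hull of the origin, the disc, and a compact subset of the open wedge. We
have thus constructed a three-contact family.

Put $w=1/(|z|-l)$. By Proposition \ref{prop:three}(a), on an open set $T(c,g)$ is
a critical value with respect to $z$ of
\[
 |z|+w\ip{o}{c}+\ip{z}{g-wc}.
\]
At a critical point, $z$ is parallel to $g-wc$. Hence $T-l$ is a critical value of
$1/w+Kw+H\,m(w)$, where
\[
 K=\ip{o}{c},\qquad H=|c|,\qquad m(w)=\pm\Big(l+\frac1w\Big)\sqrt{w^2+q_1w+q_0},
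\]
with $q_1=-2\ip{c}{g}/|c|^2$ and $q_0=|g|^2/|c|^2$.

One recovers $(c,g)$ from $(q_0,q_1,K,H)$ by square roots. So for generic $(c,g)$
these four numbers are generic, and $T$ is solvable over $k(q_0,q_1,K,H)$. The
function $m$ has two non-zero branch points, and $m'$ has poles there. These two
points are not opposite, since $q_1\ne0$, so the graph has no center of symmetry
on $w=0$. After adjoining $q_0,q_1$ to the constants, Lemma \ref{lem:uniform} with
$a=0$ gives a contradiction.

\subsection{Case (III): Two Arcs}

Choose a regular point $x_0$ on an arc of $\Gamma_0$. Take it as the origin, with
$\calS\subset\{\eta\ge0\}$. We regard $\Gamma$ as a complex curve, and call the
directions $(1,\pm i)$ \emph{isotropic}. After excluding finitely many $x_0$, the
following hold.
\begin{itemize}
\item[(G1)] $\Gamma$ has no horizontal point at infinity. If $\Gamma=\Gamma_0$, it
is smooth and simply tangent to $\eta=0$ at the origin. Otherwise it misses the
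origin. Its other intersections with $\eta=0$ are transversal, at smooth points
with non-isotropic tangents.
\item[(G2)] Some line $\eta=R_*$, with $R_*\in\CC\setminus\{0\}$, is simply
tangent to $\Gamma$ at one smooth point $x_*$. Its other intersections with
$\Gamma$ are transversal, at smooth points.
\end{itemize}
These follow because a curve has finitely many singular points, flexes and
bitangents, and two distinct curves have finitely many common tangents. When
$\Gamma=\Gamma_0$, (G2) uses $\gamma\ge2$.

\paragraph{Step 1: the limit at $x_0$.}
Apply Proposition \ref{prop:two} to the origin and a regular point
$x=(\xi,\eta)$ of $\Gamma$. Call the two directions $e$ and $y$. The conic has
$z=-\beta e$ and $\ell=\beta+\ip{e}{\cdot}+m\eta$ for some $\beta,m$. Put
$\nu=1-\ip{y}{e}$. The contact at $x$ gives $\ip{x}{y-e}=\beta\nu+m\eta$. Let
$a=(a_1,a_2)$, with $a_1$ arbitrary and $a_2=\eta/\nu$. We claim that
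\begin{equation}
 \label{limit}
 T\big(\eps a,(1-\eps)e\big)=\eps\big(\ip{a}{e}+U\big)+o(\eps),\qquad
 U=\ip{x}{y-e}/\nu .
\end{equation}
The upper bound is Proposition \ref{prop:support}(a). For the lower bound, fix
$\delta\in(0,1)$ and give the weight $\lambda=\eps(1-\delta)/\nu$ to $[x,y]$. Give
the remaining weight to $[x',y']$, where
\[
 x'=\frac{\eps a-\lambda x}{1-\lambda},\qquad
 y'=\frac{(1-\eps)e-\lambda y}{1-\lambda}.
\]
The point $x'=O(\eps)$ has ordinate $\eps\delta a_2/(1-\lambda)$, and
$y'=e+O(\eps)$ satisfies $\ip{y'}{e}=1-\eps\delta/(1-\lambda)$. So $x'\in\calS$
and $|y'|\le1$ for small $\eps$. This combination has
$t=\eps(\ip{a}{e}+(1-\delta)U)+O(\eps^2)$, which proves \eqref{limit}.

Let $J$ be the rotation by $\pi/2$, and write $y-e=\nu(-e+\sigma Je)$, so that
$\nu=2/(1+\sigma^2)$. With $R=2a_2$, we obtain
\[
 U=-\ip{\zeta}{e},\qquad \zeta=(\xi-\sigma\eta,\ \eta+\sigma\xi),\qquad
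 \eta(1+\sigma^2)=R .
\]
The last equation defines a curve $C_R\subset\Gamma\times\CC$. The lower bound
above applies to all nearby real points of $C_R$. Hence $(x,\sigma)$ is a critical
point of $\ip{\zeta}{e}$ on $C_R$.

Let $\Phi$ be the rational map that sends $(x,\sigma)$ to $R$ and to the direction
$[e]\in\mathbb{P}^1$ normal to $d\zeta$ along $C_R$. Steps 3 and 4 show that
$\Phi$ is well defined and dominant. We call the $n$ points of its general fiber
the \emph{sheets}. They are the zeros of $\ip{d\zeta}{e}$ on $C_R$ that move with
$e$. The monodromy group $G$ of $\Phi$ is transitive on the sheets, because
$\Gamma\times\CC$ is irreducible.

In Proposition \ref{prop:two}, $\alpha_1$ and $\alpha_2$ have opposite signs, so
$\sigma$ varies with them. Our real points $(x,\sigma)$ therefore fill an open
set. Let $\psi$ be the angle of $e$. We may then assume that
$\theta=(a_1,R,\tan(\psi/2))$ is generic. The left-hand side of \eqref{limit} is a
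Puiseux series and a root of a yaw polynomial. By Lemma \ref{lem:puiseux}, $U$ is
solvable over $k(\theta)$. Now $\ip{\zeta}{Je}=-\partial U/\partial\psi$, and
\begin{equation}
 \label{blowup}
 \zeta_2=R+\sigma\zeta_1 .
\end{equation}
Hence $\zeta$, then $\sigma$, and then $x$ lie in $k(\theta,U)$. It follows that
$G$ is solvable. We shall show instead that $G$ is the symmetric group on $n\ge5$
sheets.

\paragraph{Step 2: an auxiliary circle.}
Put $u=\xi+i\eta$, $v=\xi-i\eta$, and
\[
 Q=\xi^2+\eta^2-R\eta=(u-iR/2)(v+iR/2)-R^2/4 .
\]
On $C_R$ we have $Q=\zeta_1\,(\xi+\sigma\eta)$. If $\Gamma=\Gamma_0$, then $Q$ has
at least a double zero on $\Gamma$ at the origin. For general $R$ this zero is
exactly double, and the circle $Q=0$ has no other finite tangency with $\Gamma$.
After excluding finitely many more $x_0$, we claim the following for $R=R_*$.
\begin{itemize}
\item[(G3)] $Q$ does not vanish at any place at infinity of $\Gamma$. There is at
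most one additional finite tangency between the circle and a branch of $\Gamma$.
It is either a zero of order exactly two at a smooth point other than the origin,
or a zero of order exactly three at the origin.
\end{itemize}
To see this, move $x_0$ at unit speed along $\Gamma_0$, whose curvature we call
$\kappa$, and let $R_*$ follow. As a function on the fixed plane, $Q$ has
derivative
\[
 \dot Q=(R_*\kappa-2)\,\xi-\dot R_*\,\eta .
\]
If $\dot Q$ vanished identically, $\Gamma_0$ would be a circle of diameter $R_*$
and would share all the tangents $\eta=R_*$ with $\Gamma$. Then
$\Gamma=\Gamma_0$ would be a circle, contrary to (III). So $\dot Q=0$ is a line
through the origin. It meets the circle at the origin and at one more point,
counted with multiplicity.

For all but finitely many $x_0$, each zero of $Q$ on $\Gamma$ persists with
constant order $\omega$. If the zero stays at a fixed place, $\dot Q$ has order at
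least $\omega$ there. At a finite tangency, this would make the line tangent to
the circle away from the origin, which is impossible. At infinity, say where $v$
has a pole, $Q=0$ forces $u=iR_*/2\ne0$. No non-zero linear form in $u,v$ vanishes
at such a place.

If the zero moves, it is at a smooth point that is not a flex, and $\dot Q$ has
order $\omega-1$ there. A moving tangency thus lies on the line. If $\omega\ge3$,
the line is tangent to the circle at that point. The point is then the origin,
there is no second intersection, and $\omega=3$. This proves (G3).

\paragraph{Step 3: the sheets away from $x_*$.}
We normalize and compactify $C_R$. For $R$ near $R_*$, these curves form a smooth
family away from $x_*$. Define the order of $d\zeta$ as the smaller of the orders
of its two components. We check that this order does not change at $R=R_*$, except
possibly at one point where it rises from zero to one.
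\begin{itemize}
\item At finite points with $\eta\ne0,R$, the pair $(\zeta_1,\sigma)$ gives local
coordinates on the plane. If $\zeta_1\ne0$, then by \eqref{blowup} $d\zeta$ has
the order of $dx$. If $\zeta_1=0$, then $\zeta_1$ has the order of $Q$. The same
conclusion then holds unless the branch is tangent to the circle, in which case
(G3) applies.
\item At transversal points of $\eta=R$, a local coordinate is $\sigma$, and
$d\zeta=Jx\,d\sigma\ne0$.
\item At transversal points of $\eta=0$, $\zeta_1$ is finite and $\zeta_2$ has a
simple pole.
\item At the two points above the origin, if $\Gamma=\Gamma_0$, $\zeta$ is finite
and $\zeta_1=\xi\pm\sqrt{\eta(R-\eta)}$ vanishes. The two orders of $\zeta_1$ add
up to the order of $Q$, so (G3) applies.
\item At infinity, $s=i\sigma$ tends to $\pm1$, and by symmetry we take $s\to1$.
We have $\zeta_1+i\zeta_2=u(1+s)$ and $\zeta_1-i\zeta_2=v(1-s)$, and the latter is
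finite by (G1). If $u$ has a pole, $d\zeta$ has the order of $du$. If $u\to u_0$,
then
\[
 u(1+s)=2u+\frac{iRu_0}{v}+o(1/v),\qquad
 v(1-s)=-iR-\frac{iR(u_0-iR/2)}{v}+o(1/v).
\]
The order of $d\zeta$ is then the smaller of those of $du$ and $d(1/v)$, unless
$u=iR/2+R^2/(4v)+o(1/v)$. That would make $Q$ vanish at this place, contrary to
(G3).
\end{itemize}
The same list shows that, for general $R$, $d\zeta$ has no zero above a finite
smooth point of $\Gamma$.

Now fix a general $e$ and let $R\to R_*$. By the argument principle, the sheets
that stay away from $x_*$ are single-valued in $R$. With at most one exception,
they correspond bijectively to the moving zeros of $\ip{d\zeta}{e}$ on the
components of $C_{R_*}$, and these zeros are simple. We say that such a sheet is
\emph{attached} to its component. The moving zeros on a component form a fiber of
its tangent-direction map. Loops in $e$ therefore permute the sheets attached to
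it transitively.

\paragraph{Step 4: the sheets near $x_*$.}
Scale the complex plane so that $R_*=1$. Choose a local parameter $s$ on $\Gamma$
at $x_*$ with
\[
 1/\eta=1+s^2,\qquad \xi=\xi_0+\xi_1s+\xi_2s^2+\cdots,\qquad \xi_1\ne0 .
\]
Then $A=\sigma+\sqrt R\,s$ and $B=\sigma-\sqrt R\,s$ are local coordinates on
$\Gamma\times\CC$, and $C_R$ is given by $AB=\delta:=R-1$. The coefficients of
$A,B,A^2,B^2$ in $\zeta$ are
\begin{align*}
 \zeta_A&=\tfrac12(\xi_1-1,\ \xi_0), & \zeta_B&=\tfrac12(-\xi_1-1,\ \xi_0),\\
 \zeta_{AA}&=\tfrac14(\xi_2,\ \xi_1-1), & \zeta_{BB}&=\tfrac14(\xi_2,\ -\xi_1-1).
\end{align*}
Neither $\zeta_A$ nor $\zeta_B$ is zero. Otherwise $\xi_0=0$ and $\xi_1^2=1$, so
$Q$ would have order at least three at $x_*$, contrary to (G3). The critical
points satisfy $(A\partial_A-B\partial_B)\ip{\zeta}{e}=0$, that is,
\begin{equation}
 \label{crit}
 \ip{A\zeta_A-B\zeta_B+2A^2\zeta_{AA}-2B^2\zeta_{BB}}{e}
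 +(\text{terms of degree}\ge3)=0 .
\end{equation}
For general $e$, this is a smooth curve on which $\delta=AB$ has a double zero. So
exactly two sheets tend to $x_*$, and a small loop around $R_*$ exchanges them.
Call this pair $O$. By Step 3 the loop fixes every other sheet, so $G$ contains
the transposition of $O$.

Call two sheets equivalent if they are equal or if their transposition lies in
$G$. The group $G$ permutes the classes transitively and contains the symmetric
group of each class. Let $\Omega$ be the class containing $O$. We claim that
$\Omega$ contains an attached sheet.

Suppose first that $\xi_0\ne0$, so that $\zeta_A$ and $\zeta_B$ are independent.
We have
\[
 8\det(\zeta_A,\zeta_{AA})=(\xi_1-1)^2-\xi_0\xi_2,\qquad
 8\det(\zeta_B,\zeta_{BB})=(\xi_1+1)^2-\xi_0\xi_2 .
\]
These do not both vanish, and by symmetry we assume that the first does not. Take
$e^\circ$ normal to $\zeta_A$. For $e$ near $e^\circ$, equation \eqref{crit} gives
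$B$ as an analytic function of $(A,e)$. At $e=e^\circ$, $\delta$ has order three
in $A$. We obtain a connected three-sheeted local cover, formed by $O$ and one
sheet attached to the branch $B=0$. Conjugating the transposition by local loops
shows that this third sheet is in $\Omega$.

Suppose now that $\xi_0=0$. Put $q=(1+\xi_1)/(1-\xi_1)$, which is finite and
different from $0$ and $\pm1$. Substitute $A=\sqrt\delta\,X$, $B=\sqrt\delta/X$
and $e=(\sqrt\delta\,Y,1)$. As $\delta\to0$, equation \eqref{crit} becomes
\[
 Y=-\frac{X^4-q}{X(X^2-q)},
\]
a rational function of degree four. Its monodromy is induced by elements of $G$.
For large $Y$, the sheets near $X=\pm\sqrt q$ form $O$, and those near
$X=0,\infty$ are attached to the two branches. If neither of the latter were in
$\Omega$, then $O$ would be a block of this monodromy. The function would then be
invariant under a M\"obius involution exchanging $\sqrt q$ with $-\sqrt q$ and $0$
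with $\infty$. This involution is $X\mapsto-q/X$. It preserves the set $X^4=q$
only if $q^2=1$, which is false. This proves the claim.

\paragraph{Step 5: the group $G$.}
The loops in $e$ of Step 3 preserve $O$, hence they preserve $\Omega$. So $\Omega$
contains all the sheets attached to some component of $C_{R_*}$, and there is at
least one such sheet. Let $j$ be the number of transversal points of $\Gamma$ on
$\eta=0$. It equals $\deg\Gamma$ if $\Gamma\ne\Gamma_0$, and $\deg\Gamma-2$
otherwise.

Suppose that $j\ge1$. Then $\sigma^2=R/\eta-1$ has a simple pole on $\Gamma$, so
$C_R$ is irreducible for every $R\ne0$. Hence $\Omega$ misses at most one sheet.
Since all classes have the same size, $\Omega$ contains every sheet and $G=S_n$.

To bound $n$, we count the zeros of $d\zeta_1/d\zeta_2$ on $C_R$ for a small
general $R$. By Step 3, each of the $j$ points gives a zero of order at least two.
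Moreover,
\[
 d\zeta_1=d\xi-\frac{\sigma^2-1}{2\sigma}\,d\eta .
\]
At each of the $j$ points, the equation $\sigma^2-1=2\sigma\,d\xi/d\eta$ has two
simple roots different from $0$ and $\pm i$, by (G1). They persist at the nearby
points with $\eta=R/(1+\sigma^2)$, and give two more zeros. So $n\ge4j$. If $j=1$,
then $\Gamma=\Gamma_0$. Near the origin, the equation
$(\sigma^2-1)\,d\eta/d\xi=2\sigma$ then has a solution $\sigma\to0$, along which
$R=\eta(1+\sigma^2)$ takes all small values. This gives a further zero. Thus
$n\ge5$ whenever $j\ge1$.

Suppose finally that $j=0$. Then $\Gamma=\Gamma_0$ is a hyperbola or a
non-circular ellipse, so it has two non-isotropic points at infinity. For general
$R$, the curve $C_R$ is rational, and $d\zeta$ has four double poles and no zero.
Hence $n=6$. The curve $C_{R_*}$ has two rational components, on each of which
$\zeta$ has two simple poles. In a suitable coordinate $X$ on a component,
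$\zeta=b_0+b_1X+b_2/X$. The component has two attached sheets if $b_1,b_2$ are
independent, and none otherwise. Therefore $|\Omega|\ge4$. Since $|\Omega|$
divides $6$, we get $G=S_6$.

In both situations $G$ is not solvable, which contradicts Step 1. This settles
case (III) and proves Proposition \ref{prop:galois}. $\Box$

\end{document}
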